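# EULER PREDICTOR FEEDBACK WITHOUT LOCAL EXPONENTIAL STABILITY: A SPECTRAL THRESHOLD AND A SHARP EXPONENTIAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic proved that a sampled-data Euler predictor with a locally bounded number of grid points compensates any input delay in a forward complete system, provided the delay-free loop is globally asymptotically and locally exponentially stable. We determine how far the last hypothesis can be relaxed in terms of the closed-loop Jacobian. One eigenvalue on the imaginary axis is always permissible for global asymptotic stability. Every matrix with two or more such eigenvalues, and none to their right, is the linearization of a forward complete, stabilizable polynomial plant on which the scheme fails for every stabilizing nominal feedback, every delay, every sampling period and every locally bounded number of grid points. For each integer $q\ge1$ we also give a three-dimensional polynomial plant and feedback for which the required number of grid points grows near the origin like $\exp(c\,(x_1^2+x_2^2)^{-q})$, with the exact threshold $c=\sqrt3/2-\pi/6$.

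## 1. Introduction

Predictor feedback compensates an input delay by applying a delay-free feedback law to a prediction of the state. If the prediction is exact, forward completeness and global asymptotic stabilizability suffice, even under sampled measurements [10]. For approximate predictions the known results assume more or conclude less. Successive approximations were used in [8] for globally Lipschitz systems. Neural operators [4,5] approximate the predictor on compact sets, and the guarantee in [4] is semiglobal and practical. The sequential predictors of [17] cover certain globally Lipschitz plants under an input-to-state stability hypothesis.

For general forward complete systems, Karafyllis and Krstic [11] (see also [12]) obtained global stabilization with the explicit Euler scheme and a locally bounded number of grid points. They added one hypothesis: local exponential stability of the delay-free loop. This excludes every plant with an uncontrollable mode on the imaginary axis. We ask how much of that hypothesis their scheme needs, and what the scheme can cost without it.

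Consider the system

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1.1}$$

with $f\in C^1$ and $f(0,0)=0$. A *stabilizer* is a map $k\in C^1(\mathbb R^n;\mathbb R^m)$ with $k(0)=0$ such that the origin is globally asymptotically stable for $\dot x=F(x):=f(x,k(x))$. A *grid rule* is any map $N:\mathbb R^n\times\mathbb R_+\to\{1,2,\dots\}$. Given $r>0$, a partition $0=T_0<T_1<\dots$ is *admissible* if $T_i\to\infty$ and $T_{i+1}-T_i\le r$ for all $i$.

For a delay $\tau>0$, the closed loop of [11] is

$$\dot x(t)=f(x(t),u(t-\tau)), \tag{1.2}$$

$$\dot z(t)=F(z(t)),\quad u(t)=k(z(t))\quad\text{for } t\in[T_i,T_{i+1}),\qquad z(T_i)=z_{N_i}, \tag{1.3}$$

$$z_0=x(T_i),\qquad z_{j+1}=z_j+\int_{t_j}^{t_{j+1}}f(z_j,u(t))\,dt,\quad j=0,\dots,N_i-1, \tag{1.4}$$

where

$$N_i=N\big(x(T_i),\|u\|_{T_i}\big),\quad h=\tau/N_i,\quad t_j=T_i-\tau+jh,\quad \|u\|_t=\sup_{[t-\tau,t)}|u| . \tag{1.5}$$

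The initial data are $x(0)$ and a bounded measurable input on $[-\tau,0)$. We measure solutions by $X(t)=|x(t)|+\|u\|_t$. An eigenvalue on the imaginary axis is called *critical*, and eigenvalues are counted with algebraic multiplicity. The theorem of [11] covers the case where $DF(0)$ has no critical eigenvalue.

**Theorem 1.1:** *Let (1.1) be forward complete, and let $k$ be a stabilizer for which $DF(0)$ has at most one critical eigenvalue. For all $\tau,r>0$ there exist a locally bounded grid rule and a function $\beta\in KL$ such that, for every admissible partition, every solution of (1.2)–(1.5) satisfies*

$$X(t)\le\beta(X(0),t),\qquad t\ge0. \tag{1.6}$$

No weaker condition on the Jacobian alone gives this conclusion, even if the nominal feedback may be redesigned.

**Theorem 1.2:** *Let $H\in\mathbb R^{n\times n}$ have at least two critical eigenvalues and no eigenvalue with positive real part. There exist a forward complete polynomial system (1.1) with $m=1$ and a two-dimensional subspace $\Pi\subseteq\mathbb R^n$ with the following properties.*

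*(a) The system has a polynomial stabilizer, and $DF(0)=H$ for every stabilizer.*

*(b) Take any stabilizer, any $\tau,r>0$, any grid rule bounded near $(0,0)$, and $T_i=ir$. Then no solution of (1.2)–(1.5) with $x(0)\in\Pi\setminus\{0\}$ satisfies $X(t)\to0$.*

The number of grid points may therefore have to diverge at the origin. For polynomial systems one might expect a negative power of $|x|$ to be enough. The third theorem shows that it is not.

**Theorem 1.3:** *Let $q\ge1$ be an integer, $\gamma=2q+3$ and $\kappa=5^{-2q-6}$. For $x=(x_1,x_2,y)\in\mathbb R^3$ put $s(x)=x_1^2+x_2^2$ and $g(x)=\kappa s^\gamma(y^2-s^2)$. The system*

$$\begin{aligned}\dot x_1&=-s^{q+1}x_2+gx_1,\\ \dot x_2&=s^{q+1}x_1+gx_2,\\ \dot y&=(x_1^2-3x_2^2-y^2)\,y+(u-s)^2\end{aligned} \tag{1.7}$$

*is forward complete, and $k(x)=s(x)$ is a stabilizer. Use this $k$, fix $\tau,r,c>0$, and consider the grid rules that satisfy*

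$$N(x,v)\le C\exp\big(c\,s(x)^{-q}\big) \tag{1.8}$$

*for some $C>0$ and all $(x,v)$ with $s(x)>0$ in some neighborhood of $(0,0)$. Let $c_*=\sqrt3/2-\pi/6\approx0.342$.*

*(a) If $c<c_*$, then for every such rule and every admissible partition, no solution of (1.2)–(1.5) with $s(x(0))>0$ and $y(0)\ge0$ satisfies $X(t)\to0$.*

*(b) If $c>c_*$, then some such rule makes (1.2)–(1.5) globally asymptotically stable for every admissible partition: $X(t)\to0$ for every solution, and $\sup_{t\ge0}X(t)\to0$ as $X(0)\to0$.*

The threshold $c_*$ does not depend on $\tau$ or $r$, so neither a short delay nor fast sampling lowers it. Since $s\le|x|^2$, part (a) excludes all rules with $N\le C\exp(c|x|^{-2q})$ and $c<c_*$. It is suggested in [11] that implicit schemes might need fewer grid points. Remark 5.4 shows that part (a) also holds for the implicit Euler scheme when its roots are chosen near the origin.

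Theorem 1.1 rests on the fact that the Euler error is proportional to the distance travelled by the state, which can be far smaller than the state itself. We combine this with an angle condition of the kind used for descent methods [1]. The lower bounds use two known phenomena. One is the energy drift of Euler schemes [7]; the choice of steps that preserve stability in the simulation of a differential equation is studied in [9]. The other is the delayed loss of stability in slowly varying systems [15] and its sensitivity to exponentially small disturbances [3]. Here the scheme restarts from an exact measurement at every sampling time, so its error can accumulate only through the plant. The examples are built to make that happen.

Section 2 gives error estimates for the predictor. Sections 3, 4 and 5 prove the three theorems, and Section 6 discusses their scope. Auxiliary lemmas are proved in the Appendix.

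*Notation.* $|\cdot|$ is the Euclidean norm and $B_\rho=\{x:|x|\le\rho\}$. We write $a^+=\max(a,0)$, $a^-=\max(-a,0)$ and $\ln^+a=\ln\max(a,1)$. The classes $K_\infty$ and $KL$ and input-to-state stability (ISS) are defined as in [13]. Differential relations hold almost everywhere.

## 2. The Error of the Euler Predictor

Let (1.1) be forward complete, let $k$ be a stabilizer, and fix $\tau,r>0$. For every grid rule, the solution of (1.2)–(1.5) is constructed one sampling interval at a time and exists for all $t\ge0$. We use two known facts.

**(F1)** There is $\alpha\in K_\infty$ such that all solutions of (1.1) satisfy $|x(t)|\le\alpha(|x(0)|+\sup_{[0,\tau)}|u|)$ for $t\in[0,\tau]$. See [2] and property (C2) in [11].

**(F2)** There is a smooth, positive definite, radially unbounded function $W$ with $\nabla W(x)F(x)\le-W(x)$ for all $x$. See [16].

For a solution of the closed loop, define

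$$p(t)=x(t+\tau),\qquad d(t)=f(p(t),u(t))-F(p(t)),\qquad \ell_i=\int_{T_i-\tau}^{T_i}|\dot p|\,dt .$$

Then $\dot p=f(p,u)=F(p)+d$ for $t\ge-\tau$, and $z_0=p(t_0)$ in (1.4).

**Lemma 2.1:** *Suppose that for all $t\in[T_i-\tau,T_i)$ the map $f(\cdot,u(t))$ is $L$-Lipschitz on a ball containing every point within distance 1 of $p([T_i-\tau,T_i])$. If $Lhe^{L\tau}\ell_i\le1$, then*

$$|z_j-p(t_j)|\le Lhe^{L\tau}\ell_i,\qquad j=0,\dots,N_i. \tag{2.1}$$

**Lemma 2.2:** *There is a non-decreasing function $K:\mathbb R_+\to[1,\infty)$, independent of the grid rule, the admissible partition and the solution, such that $N_i\ge K(X(T_i))$ implies*

$$|u(t)-k(p(t))|+\big(1+|\nabla W(p(t))|\big)|d(t)|\le\frac{K(X(T_i))}{N_i}\min(1,\ell_i),\qquad t\in[T_i,T_{i+1}). \tag{2.2}$$

Both lemmas are proved in the Appendix.

**Corollary 2.3:** *Let $\eta\in(0,1]$ and suppose that $N(x,v)\ge K(|x|+v)/\eta$ for all $(x,v)$. Then for $t\ge0$,*

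$$W(p(t))\le e^{-t}W(p(0))+\eta,\qquad |u(t)-k(p(t))|\le\eta. \tag{2.3}$$

*In particular, $W(p(t))\le2\eta$ for all $t\ge t_*:=\ln^+(W(p(0))/\eta)$.*

**Proof:** The second inequality is contained in (2.2). By (F2) and (2.2), $\frac{d}{dt}W(p)\le-W(p)+\eta$, which gives the first. ◁

## 3. Proof of Theorem 1.1

The spectral hypothesis is used only in the following lemma, proved in the Appendix.

**Lemma 3.1:** *Under the hypotheses of Theorem 1.1 there exist $\rho,\mu>0$ and a $C^1$ function $V$, positive definite on $B_\rho$, such that*

$$\nabla V(x)F(x)\le-\mu|\nabla V(x)||F(x)|<0\qquad\text{for }0<|x|\le\rho. \tag{3.1}$$

*First Step: The grid rule.* Let $L$ be a Lipschitz constant of $F$ on $B_\rho$, and put $\lambda=L+2$. Choose $\eta\in(0,1]$ so small that

$$\{W\le2\eta\}\subseteq B_\rho,\qquad \varepsilon:=\eta e^{\lambda(\tau+r)}\le\min\Big(\frac\mu2,\frac1{1+L}\Big). \tag{3.2}$$

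The rule $N(x,v)=\lceil K(|x|+v)/\eta\rceil$ is locally bounded. By Corollary 2.3, every solution satisfies $p(t)\in B_\rho$ for $t\ge t_*$.

*Second Step: The error is small relative to the current velocity.* Define

$$\Lambda(t)=\int_{-\tau}^te^{-\lambda(t-\sigma)}|\dot p(\sigma)|\,d\sigma,\qquad \varphi(t)=|F(p(t))| .$$

For $t\in[T_i,T_{i+1})$ we have $\ell_i\le e^{\lambda(\tau+r)}\Lambda(t)$. Hence (2.2) gives

$$|u-k(p)|+|d|\le\varepsilon\Lambda,\qquad t\ge0. \tag{3.3}$$

In particular $|\dot p|\le\varphi+\varepsilon\Lambda$. For $t\ge t_*$ we also have $|\dot\varphi|\le L|\dot p|$. Since $\dot\Lambda=-\lambda\Lambda+|\dot p|$, it follows from (3.2) that

$$\frac{d}{dt}(\Lambda-\varphi)\le-\lambda\Lambda+(1+L)(\varphi+\varepsilon\Lambda)\le-(1+L)(\Lambda-\varphi).$$

Therefore $\Lambda\le\varphi+\zeta$ for $t\ge t_*$, where $\zeta(t)=\Lambda(t_*)e^{-(t-t_*)}$. Substituting in (3.3), we obtain

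$$|u-k(p)|+|d|\le\varepsilon|F(p)|+\zeta,\qquad t\ge t_*. \tag{3.4}$$

*Third Step: The stability estimate.* Let $M=\max_{B_\rho}|\nabla V|>0$ and $U=V(p)+2M\zeta$. By (3.1), (3.2) and (3.4),

$$\dot U\le\tfrac12\nabla V(p)F(p)-M\zeta\le0,\qquad t\ge t_*. \tag{3.5}$$

If $U\ge\delta>0$, then $V(p)\ge\delta/2$ or $M\zeta\ge\delta/4$. By compactness of $B_\rho$, it follows that $\dot U\le-\chi(\delta)$ for some $\chi(\delta)>0$ independent of the solution. So $U\le\delta$ from time $t_*+U(t_*)/\chi(\delta)$ onward. By (3.4) and positive definiteness of $V$, small $U$ forces small $|p|+|u|$, uniformly over solutions.

Suppose $X(0)\le S$. By (F1) and (2.3), the quantities $p,u,\dot p,\Lambda,t_*$ and $U(t_*)$ are bounded by constants depending only on $S$. Thus $X$ is bounded and tends to zero, uniformly over these initial data and over admissible partitions.

If $X(0)$ is small, then $t_*=0$. By (F1), both $\sup_{[-\tau,0]}|p|$ and $\Lambda(0)$ tend to zero with $X(0)$, and hence so does $U(0)$. By (3.5), $\sup_{t\ge0}X(t)\to0$ as $X(0)\to0$, again uniformly.

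We have shown uniform boundedness, uniform attractivity and uniform stability. The standard construction of a $KL$ function from these three properties [14, Proposition 2.5] gives (1.6). ◁

**Remark 3.2:** The proof applies to any stabilizer for which the conclusion of Lemma 3.1 holds. For example, it applies when $F$ is a gradient field near the origin, whatever its Jacobian.

**Example 3.3:** The normalized angular velocity equations of a rigid body with two torques [6] are

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1x_2 .$$

This system is forward complete. Its linearization has an uncontrollable zero eigenvalue, so no feedback meets the hypothesis of [11]. Take

$$k(x)=\big(-(1+x_2)(x_1+x_3),\ -x_2+2x_3^2+2x_1x_2x_3\big).$$

With $\xi_1=x_1+x_3$ and $\xi_2=x_2-x_3^2$, the derivative of $\frac12(\xi_1^2+\xi_2^2+x_3^2)$ along $F$ is $-\xi_1^2-\xi_2^2-x_3^4$. So $k$ is a stabilizer. The eigenvalues of $DF(0)$ are $-1,-1,0$, and Theorem 1.1 applies.

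## 4. Proof of Theorem 1.2

*First Step: The plant.* The scheme commutes with linear changes of coordinates, so we may choose the basis freely. The matrix $H$ has eigenvalues $\pm\mathrm i\omega$ with $\omega>0$, or a kernel of dimension at least two, or a Jordan chain of length two at zero. We can therefore write $x=(w,y)\in\mathbb R^2\times\mathbb R^{n-2}$ and

$$H=\begin{pmatrix}H_0&H_1\\0&H_2\end{pmatrix},$$

where $H_2$ is in real Jordan form and $H_0$ appears in the following table. The table also defines a function $E$, a vector field $G$, a matrix $D=\operatorname{diag}(d_1,d_2)$ and an exponent $a$.

| Case | $H_0w$ | $E(w)$ | $G(w)$ | $(d_1,d_2)$ | $a$ |
|---|---|---|---|---|---|
| I | $\omega(w_2,-w_1)$ | $w_1^2+w_2^2$ | $\omega(w_2,-w_1)$ | $(\frac12,\frac12)$ | $0$ |
| II | $(0,0)$ | $(w_1^2+w_2^2)^2$ | $(w_1^2+w_2^2)(w_2,-w_1)$ | $(\frac14,\frac14)$ | $\frac12$ |
| III | $(w_2,0)$ | $w_1^4+2w_2^2$ | $(w_2,-w_1^3)$ | $(\frac14,\frac12)$ | $\frac14$ |

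In every case $\nabla E(w)G(w)=0$ and $\nabla E(w)Dw=E(w)$.

The matrix $H_2$ is block upper triangular, with diagonal blocks of size one or two whose symmetric parts are negative semidefinite. Split $y$ into the corresponding components $y_l$, and define the plant by

$$\dot w=G(w)+\big((u-E(w))^2-E(w)^5\big)Dw+H_1y,\qquad \dot y_l=(H_2y)_l-|y_l|^2y_l . \tag{4.1}$$

The right-hand side is $Hx$ plus terms of degree at least three in $(x,u)$. Hence $DF(0)=H$ for every stabilizer.

The cubic damping makes each $y_l$-equation ISS with respect to the later components. So the $y$-subsystem is globally asymptotically stable [13, Lemma 4.7]. Since $|\nabla E|$ is bounded by a multiple of $1+E$,

$$\dot E\le E\big((u-E)^2-E^5\big)+C(1+E)|y|$$

for some $C>0$. For bounded $u$ this is negative when $E$ is large, which proves forward completeness. For $u=E(w)$ it shows that the $w$-equation is ISS with respect to $y$. Thus $k(x)=E(w)$ is a stabilizer, and (a) holds.

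*Second Step: The dynamics on the plane.* Let $\Pi=\{y=0\}$, identified with $\mathbb R^2$. For all inputs, $\Pi$ is invariant under (4.1) and under the Euler steps, and $\Pi\setminus\{0\}$ is invariant under (4.1).

The curve $\{E=1\}$ is a periodic orbit of $G$, with some period $\Theta$. The point $\hat w=(E^{-d_1}w_1,E^{-d_2}w_2)$ lies on this curve, and differentiation gives $\dot{\hat w}=E^aG(\hat w)$. Let $\theta$ be the phase of $\hat w$ on the orbit. In the coordinates $(E,\theta)$ on $\Pi\setminus\{0\}$, the plant is

$$\frac{d}{dt}\ln E=(u-E)^2-E^5,\qquad \dot\theta=E^a. \tag{4.2}$$

The next two lemmas are proved in the Appendix. The first quantifies the energy gained in an Euler step. The second shows that every stabilizer is close to $E$ in mean square.

**Lemma 4.1:** *Let $0<h_0\le\tau$. There exist $c_0,C>0$ such that for $h\in[h_0,\tau]$, $E(w)\le1$ and $|b|\le1$,*

$$E(w)+c_0E(w)^2-C|b|E(w)\le E\big(w+hG(w)+bDw\big)\le CE(w). \tag{4.3}$$

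**Lemma 4.2:** *Let $k$ be any stabilizer of (4.1), and let $r>0$. There is $C>0$ such that every solution of $\dot z=F(z)$ in $\Pi$ with $E_0=E(z(0))$ sufficiently small satisfies*

$$\Big(\int_0^r|k(z(t))-E_0|^2dt\Big)^{1/2}\le CE_0^{9/4}. \tag{4.4}$$

*Third Step: No solution converges.* Take $k,\tau,r,N$ as in (b), and suppose that $x(0)\in\Pi\setminus\{0\}$ and $X(t)\to0$. The sequence $N_i$ is then bounded, so Lemma 4.1 applies with a fixed $h_0$. Put

$$e_i=E(p(T_i))>0,\qquad Z_i=E(z(T_i)).$$

We have $e_i\to0$. All estimates below are for $i\to\infty$.

By (4.2), $\frac{d}{dt}\ln E(p)\to0$. Hence $E(p(t))/e_i\to1$ uniformly on $[T_i-\tau-r,T_{i+1}]$. The Euler steps at time $T_i$ are

$$z_{j+1}=z_j+hG(z_j)+b_jDz_j,\qquad b_j=\int_{t_j}^{t_{j+1}}\big((u-E(z_j))^2-E(z_j)^5\big)dt .$$

We have $E(z_0)=O(e_i)$. If $E(z_j)=O(e_i)$, then $b_j\to0$, and the upper bound in (4.3) gives $E(z_{j+1})=O(e_i)$. Since the number of steps is bounded, $E(z_j)=O(e_i)$ for all $j$. In particular $Z_i=O(e_i)$.

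Now apply Lemma 4.2 on each of the boundedly many sampling intervals that meet $[T_i-\tau,T_{i+1})$. This gives $\int_{T_i-\tau}^{T_{i+1}}u^2dt=O(e_i^2)$. By (4.2) and the definition of $b_j$,

$$E(p(t))=e_i+O(e_i^3)\ \text{ on }[T_i-\tau,T_{i+1}],\qquad \sum_j|b_j|=O(e_i^2). \tag{4.5}$$

Sum the lower bound in (4.3) over the Euler steps, keeping the quadratic term of the first step only. For large $i$,

$$Z_i\ge E(z_0)+c_0E(z_0)^2-O(e_i^3)\ge e_i+\tfrac12c_0e_i^2 .$$

In the norm of $L^2(T_i,T_{i+1})$, estimates (4.4) and (4.5) then give

$$\|u-E(p)\|_{L^2}\ge\sqrt r\,(Z_i-e_i)-\|u-Z_i\|_{L^2}-\|E(p)-e_i\|_{L^2}\ge\tfrac12c_0\sqrt r\,e_i^2-O(e_i^{9/4}).$$

Integrating (4.2) over $[T_i,T_{i+1}]$, we find

$$\ln(e_{i+1}/e_i)\ge\big(\tfrac14c_0^2r-o(1)\big)e_i^4-O(e_i^5)>0$$

for all large $i$. This contradicts $e_i\to0$. ◁

## 5. Proof of Theorem 1.3

The sets $\{s=0\}$ and $\{s>0\}$ are invariant under (1.7) for all inputs. On the second, write $(x_1,x_2)=\sqrt s\,(\cos\theta,\sin\theta)$. Then

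$$\dot s=2\kappa s^{\gamma+1}(y^2-s^2),\qquad\dot\theta=s^{q+1},\qquad\dot y=\big(s\,b(\theta)-y^2\big)y+(u-s)^2, \tag{5.1}$$

where $b(\theta)=2\cos2\theta-1$. The function $b$ is $\pi$-periodic with mean $-1$. It is positive exactly on $(-\pi/6,\pi/6)$ modulo $\pi$, and

$$\int_{-\pi/6}^{\pi/6}b\,d\theta=2c_* .$$

So $y$ decays on average, but once per period of $b$ it is amplified by roughly $\exp(2c_*s^{-q})$. We will show that a prediction error larger than about $\exp(-c_*s^{-q})$ causes a burst of $y$ in every period, and that these bursts make $s$ grow.

From (5.1),

$$\frac{d}{dt}s^{-\gamma}=-2\gamma\kappa(y^2-s^2),\qquad \frac{d}{dt}s^{-\gamma-2}\le2\kappa(\gamma+2). \tag{5.2}$$

The second relation implies $\int^\infty s\,dt=\infty$ and $\theta(t)\to\infty$.

**Lemma 5.1:** *Let $\psi\ge0$ be a $\pi$-periodic $C^1$ function with $b+\psi'\le-\varepsilon$, where $\varepsilon\in(0,1]$. Put $\Psi=\max\psi$, and let $\bar s>0$ satisfy*

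$$2\kappa\bar s^{\,\gamma+1-q}(\bar s^{\,q}+q\Psi)\le\varepsilon/2. \tag{5.3}$$

*Consider a solution of (1.7) on $[0,\infty)$ along which*

$$0<s\le\bar s,\qquad (u-s)^2\le\tfrac{\varepsilon}{8}s^2\exp(-\Psi s^{-q}). \tag{5.4}$$

*Then $x(t)\to0$. Moreover, there is $\delta>0$, independent of the solution, such that $|x(0)|\le\delta$ implies $s(t)\le2s(0)$ and $y(t)^2\le\max(y(0)^2,4s(0))$ for all $t\ge0$.*

Lemma 5.1 is proved in the Appendix. The next lemma is its counterpart, and it does not depend on how the input is generated.

**Lemma 5.2:** *Let $0<c'<c_*$. No solution of (1.7) with $s(0)>0$ and $y(0)\ge0$ satisfies both $x(t)\to0$ and $|u-s|\ge\exp(-c's^{-q})$ for all large $t$.*

**Proof:** Suppose such a solution exists. By (5.1), $y\ge0$ at all times. For large integers $l$, let $\alpha_l$ and $\beta_l$ be the times at which $\theta$ equals $l\pi-\pi/6$ and $l\pi+\pi/6$. Put $\sigma_l=s(\alpha_l)$. Both $d\ln s/dt$ and $d\ln s/d\theta$ tend to zero, so $s=(1+o(1))\sigma_l$ uniformly on $[\alpha_l-1,\alpha_{l+1}]$.

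For large $t$ we have $\dot y\ge-y+(u-s)^2$. Therefore

$$y(\alpha_l)\ge e^{-1}\int_{\alpha_l-1}^{\alpha_l}(u-s)^2dt\ge\exp\big(-(2c'+o(1))\sigma_l^{-q}\big).$$

On $[\alpha_l,\beta_l]$ we have $\frac{d}{dt}\ln y\ge s\,b(\theta)-y^2$. Since $y(\beta_l)\le1$,

$$\int_{\alpha_l}^{\beta_l}y^2dt\ge\int_{l\pi-\pi/6}^{l\pi+\pi/6}s^{-q}b\,d\theta+\ln y(\alpha_l)\ge\big(2c_*-2c'-o(1)\big)\sigma_l^{-q}.$$

On the other hand, $\int_{\alpha_l}^{\alpha_{l+1}}s^2dt=O(\sigma_l^{1-q})$. The first relation in (5.2) now gives $\sigma_{l+1}>\sigma_l$ for all large $l$, contradicting $s\to0$. ◁

**Lemma 5.3:** *Consider (1.2)–(1.5) for the plant (1.7), with $k=s$, any grid rule and any admissible partition. Suppose $s(x(0))>0$ and $X(t)\to0$. Then, as $i\to\infty$ and uniformly for $t\in[T_i,T_{i+1})$,*

$$s(x(T_i))=(1+o(1))\,s(p(t)),\qquad u(t)-s(p(t))=(1+o(1))\frac{\tau^2}{N_i}\,s(p(t))^{2q+3}. \tag{5.5}$$

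**Proof:** Put $\sigma=s(x(T_i))$. All estimates below are uniform in $N_i$ and $j$.

Since $p,u,\dot p\to0$, we have $\ell_i\to0$. So Lemma 2.1 applies for large $i$, whatever $N_i$ is. Together with Gronwall's inequality it shows that $z_j$ and $z(t)$ tend to zero, and that

$$|z_j-p(t)|=O(h)\ \text{ on }[t_j,t_{j+1}],\qquad |z(t)-p(t)|=O(h)\ \text{ on }[T_i,T_{i+1}). \tag{5.6}$$

Along both $p$ and $z$ we have $\frac{d}{dt}\ln s=2g$, while the Euler steps satisfy

$$s(z_{j+1})=s(z_j)\big[(1+hg(z_j))^2+h^2s(z_j)^{2q+2}\big]. \tag{5.7}$$

Each bracket equals $1+h\cdot o(1)$, and there are $\tau/h$ steps. Hence $s=(1+o(1))\sigma$ at all the points appearing in (5.6). This proves the first assertion.

These points lie in the convex set $\{s\le2\sigma,\ |y|\le1\}$. On that set $g=O(\sigma^{\gamma})$ and $|\nabla g|=O(\sigma^{\gamma-1/2})=o(\sigma^{2q+2})$. By (5.7) and (5.6),

$$\ln\frac{s(z_{j+1})}{s(z_j)}=2hg(z_j)+(1+o(1))h^2\sigma^{2q+2}=2\int_{t_j}^{t_{j+1}}g(p)\,dt+(1+o(1))h^2\sigma^{2q+2}.$$

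Summing over $j$ gives

$$\ln s(z(T_i))-\ln s(p(T_i))=(1+o(1))\,\tau h\,\sigma^{2q+2}.$$

On $[T_i,T_{i+1})$, the derivative of $\ln s(z)-\ln s(p)$ is $2(g(z)-g(p))=o(h\sigma^{2q+2})$. So the last formula holds with $T_i$ replaced by any $t$ in that interval. Since $u=s(z)$, the second assertion follows. ◁

We now prove the theorem.

*First Step: The delay-free system.* Let $M=\max(s,2|y|)$. If $s=M$, then $\dot s\le-\frac32\kappa M^{\gamma+3}$. If $2|y|=M>0$, then

$$\frac{d}{dt}|y|\le\frac{M^2}{2}-\frac{M^3}{8}+(u-s)^2 .$$

For bounded $u$, both bounds are negative when $M$ is large. This proves forward completeness.

For $u=s$, both bounds are negative and bounded away from zero when $M\ge5$. So every solution enters the forward invariant set $\{M\le5\}$. There we apply Lemma 5.1 with

$$\psi=1-\sin2\theta,\qquad\varepsilon=1,\qquad\Psi=2,\qquad\bar s=5 .$$

Condition (5.3) holds because its left-hand side is at most $4\kappa5^{\gamma+1}=4/25$. On $\{s=0\}$ we have $\dot y=-y^3$. Hence $k=s$ is a stabilizer.

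*Second Step: Part (a).* Suppose $X(t)\to0$, and choose $c'\in(c,c_*)$. By (1.8) and (5.5),

$$u(t)-s(p(t))\ge\exp\big(-c's(p(t))^{-q}\big)$$

for all large $t$. Since $p$ solves (1.7) with input $u$, this contradicts Lemma 5.2.

*Third Step: Part (b).* For $\varepsilon\in(0,1)$ put $A_\pm=\int_0^\pi(b+\varepsilon)^\pm d\theta$. Then $A_+<A_-$, and $A_+\to2c_*$ as $\varepsilon\to0$. Fix $\varepsilon$ with $A_+<2c$, and define $\psi$ by

$$\psi'=-(b+\varepsilon)^++\frac{A_+}{A_-}(b+\varepsilon)^-,\qquad\min\psi=0 .$$

This function is $\pi$-periodic and $C^1$. It satisfies $b+\psi'\le-\varepsilon$ and $\Psi\le A_+<2c$.

With $K$ from Lemma 2.2 and $\eta\in(0,1]$ to be chosen, set

$$N(x,v)=\big\lceil\eta^{-1}K(|x|+v)\exp\big(c\,s(x)^{-q}\big)\big\rceil,$$

omitting the exponential factor when $s(x)=0$. This rule satisfies (1.8).

Let $s(x(0))>0$. By (5.2) and subadditivity of $v\mapsto v^{q/(\gamma+2)}$, for $t\in[T_i,T_{i+1})$ we have

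$$s(p(t))^{-q}\le s(x(T_i))^{-q}+C_1,\qquad C_1=\big(2\kappa(\gamma+2)(\tau+r)\big)^{q/(\gamma+2)} .$$

So (2.2) gives

$$\big(u-s(p)\big)^2\le e^{2cC_1}\exp\big(-2c\,s(p)^{-q}\big),\qquad t\ge0.$$

Because $2c>\Psi$, there is $\bar s>0$, independent of $\eta$, such that (5.3) holds and (5.4) holds along $p$ whenever $s(p)\le\bar s$.

Choose $\eta$ with $\{W\le2\eta\}\subseteq\{s\le\bar s\}$. By Corollary 2.3, Lemma 5.1 applies to $p$ on $[t_*,\infty)$. Hence $p\to0$, and $u\to0$ by (5.4). For small $X(0)$ we have $t_*=0$, and stability follows from (F1), (5.4) and the second conclusion of Lemma 5.1.

If $s(x(0))=0$, then $s$ vanishes along $p$, along the Euler iterates and along $z$. So $u=0$ for $t\ge0$, and the last component of $p$ obeys $\dot y=-y^3$. Both conclusions hold in this case as well. ◁

**Remark 5.4:** Replace $f(z_j,u)$ by $f(z_{j+1},u)$ in (1.4) to obtain the implicit Euler scheme. The Jacobian of (1.7) vanishes at the origin, so for some $\rho>0$ the map $f(\cdot,v)$ has Lipschitz constant $L=1/(2\tau)$ on $B_\rho$ for all $|v|\le\rho$. Suppose the roots $z_{j+1}$ are taken in $B_\rho$ whenever $X(T_i)$ is sufficiently small.

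Since $(1-Lh)^{-1}\le e^{2Lh}$, the proof of Lemma 2.1 gives (2.1) with $e^{2L\tau}$ in place of $e^{L\tau}$. Identity (5.7) becomes

$$s(z_j)=s(z_{j+1})\big[(1-hg(z_{j+1}))^2+h^2s(z_{j+1})^{2q+2}\big].$$

The proof of Lemma 5.3 then gives (5.5) with the sign of $u-s(p)$ reversed. Lemma 5.2 involves only $|u-s|$, so part (a) holds with the same constant $c_*$.

## 6. Concluding Remarks

For the Euler predictor of [11] with a locally bounded number of grid points, "at most one critical eigenvalue" is the weakest condition on the closed-loop Jacobian that guarantees global asymptotic stabilization. Beyond it, even polynomial systems in $\mathbb R^3$ can need a number of grid points exponential in an arbitrarily high power of $1/|x|$.

The lower bounds concern the scheme (1.3)–(1.5), and Remark 5.4 its implicit version. They do not apply to arbitrary controllers. Theorem 1.2 covers every stabilizer, whereas Theorem 1.3 is proved for the stabilizer $k=s$.

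We have not treated higher-order methods. Lemma 5.2 excludes the rules (1.8) with $c<c_*/\nu$ for any method whose error $|u-s|$ along convergent solutions is eventually at least a fixed power of $s$ times $N^{-\nu}$. That lower bound on the error would have to be proved for each method.

## References

[1] Absil, P.-A., R. Mahony and B. Andrews, "Convergence of the Iterates of Descent Methods for Analytic Cost Functions", *SIAM Journal on Optimization*, 16, 2005, 531–547.

[2] Angeli, D. and E. D. Sontag, "Forward Completeness, Unboundedness Observability, and Their Lyapunov Characterizations", *Systems and Control Letters*, 38, 1999, 209–217.

[3] Berglund, N. and B. Gentz, "Pathwise Description of Dynamic Pitchfork Bifurcations with Additive Noise", *Probability Theory and Related Fields*, 122, 2002, 341–388.

[4] Bhan, L., P. Qin, M. Krstic and Y. Shi, "Neural Operators for Predictor Feedback Control of Nonlinear Delay Systems", arXiv:2411.18964.

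[5] Bhan, L., P. Quawas, M. Krstic and Y. Shi, "Sampling-Horizon Neural Operator Predictors for Nonlinear Control under Delayed Inputs", arXiv:2603.29119.

[6] Brockett, R. W., "Asymptotic Stability and Feedback Stabilization", in *Differential Geometric Control Theory*, Birkhäuser, 1983, 181–191.

[7] Hairer, E., C. Lubich and G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, 2006.

[8] Karafyllis, I., "Stabilization by Means of Approximate Predictors for Systems with Delayed Input", *SIAM Journal on Control and Optimization*, 49, 2011, 1100–1123.

[9] Karafyllis, I. and L. Grüne, "Feedback Stabilization Methods for the Numerical Solution of Systems of Ordinary Differential Equations", *Discrete and Continuous Dynamical Systems B*, 16, 2011, 283–317.

[10] Karafyllis, I. and M. Krstic, "Nonlinear Stabilization under Sampled and Delayed Measurements, and with Inputs Subject to Delay and Zero-Order Hold", *IEEE Transactions on Automatic Control*, 57, 2012, 1141–1154.

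[11] Karafyllis, I. and M. Krstic, "Numerical Schemes for Nonlinear Predictor Feedback", arXiv:1211.1121.

[12] Karafyllis, I. and M. Krstic, *Predictor Feedback for Delay Systems: Implementations and Approximations*, Birkhäuser, 2017.

[13] Khalil, H. K., *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[14] Lin, Y., E. D. Sontag and Y. Wang, "A Smooth Converse Lyapunov Theorem for Robust Stability", *SIAM Journal on Control and Optimization*, 34, 1996, 124–160.

[15] Neishtadt, A. I., "Persistence of Stability Loss for Dynamical Bifurcations I", *Differential Equations*, 23, 1987, 1385–1391.

[16] Teel, A. R. and L. Praly, "A Smooth Lyapunov Function from a Class-KL Estimate Involving Two Positive Semidefinite Functions", *ESAIM: Control, Optimisation and Calculus of Variations*, 5, 2000, 313–367.

[17] Yu, X. and W. Lin, "Compensation of Input/Output Delays for Retarded Systems by Sequential Predictors: A Lyapunov-Halanay Method", arXiv:2603.12439.

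## Appendix

**Proof of Lemma 2.1:** Put $\epsilon_j=|z_j-p(t_j)|$. We show by induction that

$$\epsilon_j\le Lhe^{Ljh}\int_{t_0}^{t_j}|\dot p|\,dt .$$

This holds for $j=0$. If it holds for some $j<N_i$, then $\epsilon_j\le1$, so $z_j$ lies in the given ball. Hence

$$\epsilon_{j+1}\le\epsilon_j+L\int_{t_j}^{t_{j+1}}|z_j-p(t)|\,dt\le(1+Lh)\epsilon_j+Lh\int_{t_j}^{t_{j+1}}|\dot p|\,dt,$$

which gives the bound for $j+1$. ◁

**Proof of Lemma 2.2:** Fix an integer $S\ge1$ and suppose $X(T_i)\le S$. The constants below depend on $S$ but not on the solution.

By (F1), $|p|\le\alpha(S)$ on $[T_i-\tau,T_i]$. So $\ell_i\le\bar\ell$ for a constant $\bar\ell\ge1$. By (F2), solutions of $\dot z=F(z)$ starting in $B_{\alpha(S)+1}$ remain in some ball $B_R$. Let $L$ be a Lipschitz constant of $f(\cdot,v)$ on $B_{R+1}$ for all $|v|\le\max(S,\max_{B_R}|k|)$.

Suppose $N_i\ge2L\tau e^{L(\tau+r)}\bar\ell$. Lemma 2.1 gives

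$$|z(T_i)-p(T_i)|\le Lhe^{L\tau}\ell_i\le e^{-Lr}/2 .$$

In particular $z(t)\in B_R$ on $[T_i,T_{i+1})$. On this interval, $z$ and $p$ both solve (1.1) with the input $u$. As long as $|z-p|\le1$, Gronwall's inequality gives

$$|z(t)-p(t)|\le L\tau e^{L(\tau+r)}\ell_i/N_i\le\tfrac12 .$$

By continuity, this bound holds on the whole interval.

Now $u-k(p)=k(z)-k(p)$ and $d=f(p,k(z))-f(p,k(p))$, with $z,p\in B_{R+1}$. So the left-hand side of (2.2) is at most a constant times $|z-p|$. Also $\ell_i\le\bar\ell\min(1,\ell_i)$. The assertion therefore holds for $X(T_i)\le S$ with some constant $K_S\ge1$ in place of $K(X(T_i))$. Take $K(v)=\max\{K_S:1\le S\le v+1\}$. ◁

**Proof of Lemma 3.1:** Stability excludes eigenvalues with positive real part. If $DF(0)$ is Hurwitz, a quadratic Lyapunov function satisfies (3.1).

Otherwise the single critical eigenvalue is zero. Linear changes of coordinates affect only $\rho$ and $\mu$. We may therefore assume $x=(\xi,y)\in\mathbb R\times\mathbb R^{n-1}$, $F=(F_1,F_2)$ and $DF(0)=\operatorname{diag}(0,A)$ with $A$ Hurwitz. If $n=1$, all terms involving $y$ are absent.

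The implicit function theorem gives a $C^1$ map $\phi$ with $F_2(\xi,\phi(\xi))=0$, $\phi(0)=0$ and $\phi'(0)=0$. Put

$$g(\xi)=F_1(\xi,\phi(\xi)),\qquad w=y-\phi(\xi),\qquad Q=g(\xi)^2+|w|^2 .$$

The origin is the only equilibrium, so $Q>0$ for small $x\ne0$. As $x\to0$, the mean value theorem in $y$ gives

$$F_1=g+o(1)|w|,\qquad F_2=Aw+o(1)|w|,\qquad \dot w=F_2-\phi'F_1=Aw+o(1)\sqrt Q .$$

Let $P$ be the symmetric solution of $PA+A^{\mathsf T}P=-I$, and define the $C^1$ function

$$V(x)=-\int_0^\xi g(\sigma)\,d\sigma+w^{\mathsf T}Pw .$$

Then $\nabla V\,F=-(1+o(1))Q$, while $|\nabla V|$ and $|F|$ are both $O(\sqrt Q)$. So (3.1) holds near the origin.

A nonzero solution starting close enough to the origin stays in this region and tends to zero, and $V$ strictly decreases along it. Hence $V>V(0)=0$ at its initial point. Thus $V$ is positive definite on a small ball. ◁

**Proof of Lemma 4.1:** The difference $E(w+hG(w))-E(w)$ equals $h^2\omega^2E$ in Case I and $2h^2E^2+h^4E^3$ in Case II. In Case III it equals

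$$h^2w_2^2\big(6w_1^2+4hw_1w_2+h^2w_2^2\big)+2h^2w_1^6\ \ge\ \tfrac13h^4w_2^4+2h^2w_1^6,$$

and $E^2\le2w_1^8+8w_2^4$. In each case the difference is at least $c_0E^2$ for $h\ge h_0$ and $E\le1$, with some $c_0>0$.

For $l=1,2$ we have $|w_l|\le E(w)^{d_l}$ and $G_l(w)=O(E(w)^{d_l+a})$. So the point $\xi=w+hG(w)+bDw$ satisfies $\xi_l=O(E(w)^{d_l})$, uniformly for $h\le\tau$ and $|b|\le1$. By the weighted homogeneity of $E$,

$$E(\xi)=O(E(w)),\qquad \partial_lE(\xi)=O\big(E(w)^{1-d_l}\big).$$

The first estimate is the upper bound in (4.3). The second shows that $\partial E(\xi)/\partial b=O(E(w))$. Together with the estimate for $b=0$, this gives the lower bound. ◁

**Proof of Lemma 4.2:** The case $E_0=0$ is trivial, so let $E_0>0$. By (4.2),

$$\frac{d}{dt}E^{-5}\le5,\qquad\frac{d}{d\theta}E^{a-5}\le5 . \tag{A.1}$$

The first inequality shows that $\theta\to\infty$, and that $E\ge E_0/2$ for $t\le E_0^{-5}$.

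As a function of $\theta$, the energy solves a scalar $\Theta$-periodic equation with $C^1$ right-hand side. By uniqueness, $E(\theta+\Theta)-E(\theta)$ either vanishes identically or has constant sign. Since $k$ is a stabilizer, $E\to0$. Therefore

$$E(\theta+\Theta)<E(\theta)\qquad\text{for all }\theta\ge\theta(0). \tag{A.2}$$

Integrate the second inequality in (A.1) from any point of the first turn to the end of that turn. By (A.2), $E^{a-5}\ge E_0^{a-5}-5\Theta$ during the first turn. For small $E_0$ it follows that $E\le2E_0$ on the first turn, and by (A.2) at all times.

Let $\bar t$ be the first time $t\ge r$ at which a whole number of turns has been completed. For small $E_0$,

$$\bar t\le r+\Theta(2/E_0)^a=O(E_0^{-1/2}).$$

By (A.2), $E(z(\bar t))<E_0$. Integrating (4.2) therefore gives

$$\int_0^r\big(k(z)-E(z)\big)^2dt\le\int_0^{\bar t}E(z)^5dt=O(E_0^{9/2}).$$

Using (4.2) once more, $E(z(t))=E_0+O(E_0^{11/2})$ on $[0,r]$. The triangle inequality in $L^2(0,r)$ gives (4.4). ◁

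**Proof of Lemma 5.1:** Define

$$U=\frac{|y|}{s}\exp\big(s^{-q}\psi(\theta)\big).$$

Where $y\ne0$, equations (5.1) give

$$\frac{d}{dt}\ln U\le s(b+\psi')-y^2+\frac{(u-s)^2}{|y|}+2\kappa s^\gamma\big(1+qs^{-q}\psi\big)(s^2-y^2).$$

The last term is at most $\varepsilon s/2$ by (5.3). If $U\ge1/2$, then $|y|\ge\frac12s\exp(-\Psi s^{-q})$, and (5.4) gives $(u-s)^2/|y|\le\varepsilon s/4$. Hence

$$U\ge\tfrac12\quad\Longrightarrow\quad\frac{d}{dt}\ln U\le-\frac{\varepsilon s}{4}-y^2 . \tag{A.3}$$

Since $\int^\infty s\,dt=\infty$, there is a first time $\bar t\ge0$ at which $U\le1/2$. By (A.3), $U\le1/2$ from then on. For $t\ge\bar t$ we thus have $|y|\le s/2$ and $\dot s\le-\frac32\kappa s^{\gamma+3}$. It follows that $x(t)\to0$.

Now let $|x(0)|\le1$ and write $s_0=s(0)$. By (A.3),

$$\int_0^{\bar t}y^2dt\le\ln^+(2U(0))\le\Psi s_0^{-q}+\ln(2/s_0).$$

By (5.2), and because $s$ decreases after $\bar t$,

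$$s(t)^{-\gamma}\ge s_0^{-\gamma}-2\gamma\kappa\big(\Psi s_0^{-q}+\ln(2/s_0)\big),\qquad t\ge0 .$$

Since $\gamma>q$, this gives $s(t)\le2s_0$ for all $t\ge0$ when $s_0$ is small. Then, wherever $y^2\ge4s_0$,

$$\frac{d}{dt}|y|\le|y|(2s_0-y^2)+\tfrac12s_0^2\le-4s_0^{3/2}+\tfrac12s_0^2<0 .$$

Hence $y(t)^2\le\max(y(0)^2,4s_0)$ for all $t\ge0$. ◁
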